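# An exact frequency interpretation of the functional expectile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expectiles are said to lack the frequency interpretation of quantiles. In this note, we ask whether the data alone can produce a statistic $T$ with $\mathbb P(T\le\theta(p;x))=p$ for a whole interval of levels $p$, where $\theta(p;x)$ is the functional expectile regression. Under small ball, Hölder, moment and non-degeneracy conditions with known constants, we construct such a statistic for $p\in[\varepsilon,1-\varepsilon]$, using a random but finite number of observations. No smoothing bias remains. If the covariate is almost surely at positive distance from $x$, the same conditions allow no such statistic for conditional quantiles, and $\varepsilon$ cannot be zero. For exponentially small ball probabilities we find the optimal tail of the sample size, which is logarithmic. Without covariates, all levels can be reached over a convex solid class of laws if and only if the class is uniformly integrable.

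**Résumé.** Sous des conditions de petites boules, de Hölder, de moments et de non-dégénérescence à constantes connues, nous construisons une statistique séquentielle dont les quantiles d'ordre $p\in[\varepsilon,1-\varepsilon]$ sont exactement les expectiles conditionnels en $x$. Si la covariable est presque sûrement à distance positive de $x$, cela est impossible pour les quantiles conditionnels.

## 1. Introduction

A fresh observation from a continuous law falls below the $p$th quantile with probability $p$. Sign tests, order statistic intervals and Kolmogorov bands all owe their exactness to this fact. The expectiles of Newey and Powell [15] have no such property, and inference on them is asymptotic [9, 14] or conservative [4]. Mohammedi, Bouzebda and Laksaci [13], who obtain an almost complete rate for kernel expectile regression with a functional covariate, note this lack of a frequency interpretation. They also recall Jones' result [11] that expectiles are the quantiles of a transformed distribution. That transformation, however, acts on the unknown law. We ask whether it can be carried out on the observations instead.

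In regression there is a second obstacle, since no observation is made at the point $x$ of interest. The responses of the nearest neighbours only approximate a sample from the conditional law; see [3] for error bounds. We show that, under the Hölder condition of [13], this error cannot be removed for quantiles but can be removed entirely for expectiles. In this sense the usual comparison between the two is reversed.

The closest earlier work concerns Bernoulli factories, which turn coins of unknown bias into a coin whose bias is a prescribed function of it [12, 16, 10]. For a bounded response and one fixed threshold, the value of Jones' distribution function can be simulated by the two-coin algorithm or Bernoulli race of [8, 6]. Here a finite number of observations must serve a continuum of thresholds at once. We also borrow randomized telescoping sums from [18], and their combination with factories and rejection sampling from [2]. To our knowledge, exact sampling of Jones' distribution from the observations of an unknown law has not been considered, with or without covariates.

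Section 2 defines exact statistics and gives an elementary example. The results are stated in Section 3, discussed in Section 4 and proved in Section 5.

## 2. Model and statistic

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a pair $(X,Y)$ with values in $\mathcal F\times\mathbb R$. The space $\mathcal F$ carries a semi-metric $d$, which is symmetric and satisfies the triangle inequality. We fix $x\in\mathcal F$, denote closed balls by $B(x,h)$, and put $\phi_x(h)=\mathbb P(X\in B(x,h))$.

For an integrable non-degenerate law with distribution function $F$, let
$$G_1(t)=\mathbb E(t-Y)_+,\qquad G_2(t)=\mathbb E(Y-t)_+,\qquad U=G_1+G_2,\qquad H=G_1/U .$$
The expectile $\theta(p)$ is the unique solution of $H(t)=p$. The function $H$ is Jones' distribution function. It is absolutely continuous, with density
$$H'=\frac{(1-H)F+H(1-F)}{U}=\frac{FG_2+(1-F)G_1}{U^2}.\tag{1}$$
For the conditional law $F(\cdot\mid x')$ of $Y$ given $X=x'$, we write $G_i(t;x')$, $U(t;x')$ and $\theta(p;x')$.

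A *sequential statistic* is a pair $(N,T)$. Here $N$ is a stopping time for the observations and an independent auxiliary randomization, and $T$ is a real variable determined at time $N$. We call it *exact on* $\mathcal I\subset(0,1)$ over a model if, under every law of the model, $N<\infty$ almost surely and
$$\mathbb P\big(T\le\theta(p;x)\big)=p\qquad\text{for all }p\in\mathcal I .$$
Exactness for quantiles, or without covariates, is defined in the same way. Exactness on $(0,1)$ means that $T$ has distribution function $H$.

Suppose that there is no covariate and that $Y\in[0,1]$. Let $V_i$ be independent uniform variables on $(0,1)$ and set $I_i=[Y_i-V_i,\,Y_i+V_i)$. Let $N$ be the first $n$ with $I_1\cap\dots\cap I_n=\emptyset$, and write $I_1\cap\dots\cap I_{N-1}=[L,R)$. The *interval statistic* is
$$T=\begin{cases}L&\text{if $I_N$ lies to the left of }[L,R),\\ R&\text{if $I_N$ lies to the right of }[L,R).\end{cases}\tag{2}$$

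## 3. Finite sample properties

Fix known constants $C,h_0>0$, $a\in(0,1]$, $q>1$, $\sigma\ge1$ and $\delta\in(0,1/8]$. The model $\mathcal M$ consists of all laws of $X$ and conditional laws of $Y$ that satisfy the following assumptions.

- **(A1)** $\phi_x(h)>0$ for all $h>0$.
- **(A2)** $|G_i(t;x_1)-G_i(t;x_2)|\le C\,d(x_1,x_2)^a$ for $i=1,2$, $t\in\mathbb R$ and $x_1,x_2\in B(x,h_0)$.
- **(A3)** $\mathbb E[|Y|^q\mid X=x']\le\sigma^q$ for $x'\in B(x,h_0)$.
- **(A4)** $U(t;x)\ge\delta$ for all $t\in\mathbb R$.

Our main result is the following.

**Theorem 1.** *For each $\varepsilon\in(0,1/2)$ there is a sequential statistic that is exact on $[\varepsilon,1-\varepsilon]$ over $\mathcal M$. For all $n\ge1$ and $0<h\le h_0$, it satisfies*
$$\mathbb P(N>n)\le c\left\{h^{a/2}+\big(n\phi_x(h)\big)^{-\frac{q-1}{2q}}\right\},$$
*where $c$ depends only on $\varepsilon$ and the constants of the model.*

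For the converse, fix a law of $X$ satisfying (A1) and $\mathbb P(d(X,x)=0)=0$. Let $\mathcal M'$ be the part of $\mathcal M$ with this design and with $Y\in[0,1]$. Let $\mathbb P_0\in\mathcal M'$ be the law under which $Y$ is uniform on $[0,1]$ and independent of $X$.

**Theorem 2.** *Over $\mathcal M'$, the following hold.*

1. *No sequential statistic is exact for the conditional quantiles on an interval of levels of positive length. This remains true if the conditional densities are required to be smooth on $[0,1]$ with values in $[1/2,3/2]$.*
2. *No sequential statistic is exact for the conditional expectiles on $(0,1)$.*
3. *If $(N,T)$ is exact for the conditional expectiles on $[\varepsilon,1-\varepsilon]$, with $\varepsilon<1/2$, there is $c>0$ such that, for all $n$ and all sufficiently small $h$,*
$$\mathbb P_0(N>n)\ge c\,h^{a/2}-n\phi_x(h).$$

The two bounds agree for the small ball probabilities typical of functional data.

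**Corollary 3.** *Suppose that $\log(1/\phi_x(h))\asymp h^{-\beta}$ as $h\to0$, for some $\beta>0$. Then the statistic of Theorem 1 has $\mathbb P(N>n)=O((\log n)^{-a/(2\beta)})$. Every statistic that is exact on $[\varepsilon,1-\varepsilon]$ over $\mathcal M'$ has $\mathbb P_0(N>n)\ge c(\log n)^{-a/(2\beta)}$ for large $n$.*

Without covariates, all levels can be reached. Write $\mu=\mathbb EY$ and $D=\mathbb E|Y-\mu|$.

**Theorem 4.** *Over all non-degenerate laws on $[0,1]$, the interval statistic (2) is exact on $(0,1)$ and satisfies $\mathbb EN\le3/D$. Every statistic that is exact on $(0,1)$ over this model satisfies $\mathbb EN\ge1/(2D)$ at each of its laws.*

Call a class of laws *solid* if it contains the law of $Y'$ whenever it contains that of $Y$ and $|Y'|\le|Y|$ almost surely.

**Theorem 5.** *Let $\mathcal C$ be a convex solid class of integrable laws, containing a law other than the point mass at $0$. Take its non-degenerate members as the model.*

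1. *A statistic that is exact on $(0,1)$ exists if and only if $\mathcal C$ is uniformly integrable.*
2. *Let $\mathcal C=\{F:\mathbb E|Y|^q\le1\}$ with $q>1$. One such statistic has $\mathbb E\min(N,n)=O(n^{1/q})$ at every law of the model. Every such statistic has $\liminf_n n^{-1/q}\,\mathbb E\min(N,n)>0$ at each law of the model with $\mathbb E|Y|^q<1$.*

**Remark 6.** Running an exact statistic on successive stretches of the sample gives independent copies $T_1,\dots,T_m$. On $\mathcal I$, the process $p\mapsto m^{-1}\#\{j:T_j\le\theta(p;x)\}$ is then distributed as the uniform empirical distribution function. Kolmogorov bands for the expectile curve therefore have exactly known coverage. So do order statistic intervals:
$$\mathbb P\big(T_{(r)}\le\theta(p;x)<T_{(s)}\big)=\sum_{j=r}^{s-1}\binom mj p^j(1-p)^{m-j},\qquad p\in\mathcal I .$$

## 4. Some comments

### Remarks on the hypotheses

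Assumptions (A1) and (A2) are the small ball condition and the covariate part of the Hölder condition in [13]. Assumption (A3) retains a single moment, and (A4) quantifies non-degeneracy. The constants must be known, but the law of $X$ need not be, and the response may have atoms.

The counterexamples in Theorem 2 have continuous conditional laws, so they also meet the differentiability condition of [13]. Those for quantiles even satisfy $|F(t\mid x_1)-F(t\mid x_2)|\le C\,d(x_1,x_2)^a$, the type of condition used for conditional quantiles in [7].

### Remarks on expectiles and quantiles

Assumption (A2) controls $F(\cdot\mid x)$ only in a weak sense, whereas the law of a sequential statistic depends continuously on the data law in total variation. Formula (1) bridges this gap for expectiles, because the density of $H$ involves $F$ but no derivative of $F$.

The smoothing bias reappears as the term $h^{a/2}$ in the tail of $N$, and Corollary 3 shows that this price is unavoidable. Theorem 1 thus settles what is possible, but it is not a practical substitute for the kernel estimator. The interval statistic, by contrast, is cheap: its mean sample size is within a factor six of the optimum at every law.

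### Perspectives

When $\phi_x$ is polynomial, the bounds of Theorems 1 and 2 do not match, and we have not found the optimal tail. We also make no efficiency claim for the intervals of Remark 6. It would be of interest to know how short exact intervals can be.

## 5. Proofs

The letter $c$ denotes positive constants that may change from line to line. A *$\pi$-coin* is a Bernoulli variable with mean $\pi$. Each draw and each coin uses fresh observations.

The following lemma is a vector version, with explicit constants, of Nacu and Peres [16, Proposition 10(i)]. Its proof follows their idea.

**Lemma 7.** *Let $\Phi:\mathbb R^l\to[\gamma,1-\gamma]$ be $L$-Lipschitz, with $\gamma,L>0$, and let $Z$ be a random vector with $\|Z\|\le b$. A $\Phi(\mathbb EZ)$-coin can be generated from $N'$ independent copies of $Z$, where $N'$ depends only on the auxiliary randomization and*
$$\mathbb E\min(N'/m,1)\le 2(1+10Lb/\gamma)\,m^{-1/2}\qquad\text{for all }m>0 .$$

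*Proof.* Let $\bar Z_n$ be the mean of $n$ copies, and $\bar Z_S$ the mean of the copies indexed by $S$. Put
$$\Delta_n=\Phi(\bar Z_{2n})-\binom{2n}{n}^{-1}\sum_{S\subset\{1,\dots,2n\},\,|S|=n}\Phi(\bar Z_S).$$
Then $\mathbb E\Delta_n=\mathbb E\Phi(\bar Z_{2n})-\mathbb E\Phi(\bar Z_n)$. The variance formula for sampling without replacement gives the sure bound $|\Delta_n|\le Lb/\sqrt n$.

Let $n_0=\lceil(7Lb/\gamma)^2\rceil$, $n_j=2^jn_0$ and $w_j=2Lb/\sqrt{n_j}$, so that $w=\sum_{j\ge0}w_j\le\gamma$. With probability $w_j$, read $2n_j$ copies and flip a $(\frac12+\Delta_{n_j}/w_j)$-coin. With probability $1-w$, read $n_0$ copies and flip a $(\Phi(\bar Z_{n_0})-w/2)/(1-w)$-coin. These biases lie in $[0,1]$, and the probability of heads telescopes to $\lim_j\mathbb E\Phi(\bar Z_{n_j})=\Phi(\mathbb EZ)$.

For $m\ge n_0$ we have $\mathbb P(N'>m)=\sum_{2n_j>m}w_j\le10Lb/\sqrt m$. For $m<n_0$ we have $1\le(1+7Lb/\gamma)/\sqrt m$. Integrating these tail bounds gives the claim. ∎

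### Proof of Theorem 1

Here $F,G_i,U,H$ and $\mathbb E_x$ refer to the conditional law at $x$, and $\mathbf G=(G_1,G_2)$. All constants depend only on $\varepsilon$ and those of the model.

*Step 1: a target density bounded away from zero.* Let $M=\sigma(1+2/\varepsilon)$. Since $G_1(-M)\le\sigma$ and $U(-M)\ge M-\sigma$, we have $H(-M)\le\varepsilon/2$. Likewise $H(M)\ge1-\varepsilon/2$.

Fix nondecreasing $C^2$ functions $\Psi_0,\Psi_1:[0,1]\to[0,1]$ such that:

- both equal the identity on $[\varepsilon,1-\varepsilon]$, and $\Psi_0<\Psi_1$ outside this interval;
- $\Psi_0=0$ on $[0,\varepsilon/2]$ and $\Psi_1=1$ on $[1-\varepsilon/2,1]$.

Put
$$\Psi(t,u)=\frac{M-t}{2M}\Psi_0(u)+\frac{M+t}{2M}\Psi_1(u).$$
Then $t\mapsto\Psi(t,H(t))$ is a distribution function on $[-M,M]$. It takes the value $p$ at $\theta(p;x)$ for every $p\in[\varepsilon,1-\varepsilon]$. It therefore suffices to sample from its density $f$.

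By (1), $f=A_+(t,\mathbf G)F+A_-(t,\mathbf G)(1-F)$, where, for $g=(g_1,g_2)$ and $u=g_1/(g_1+g_2)$,
$$A_+(t,g)=\partial_t\Psi(t,u)+\partial_u\Psi(t,u)\frac{1-u}{g_1+g_2},\qquad A_-(t,g)=\partial_t\Psi(t,u)+\partial_u\Psi(t,u)\frac{u}{g_1+g_2}.$$
For $|t|\le M$, the vector $\mathbf G(t)$ lies in the compact convex set
$$\mathcal K=\{g\in[0,\infty)^2:\delta\le g_1+g_2\le M+\sigma\}.$$
On $[-M,M]\times\mathcal K$ the functions $A_\pm$ are Lipschitz. They are also positive: $\partial_t\Psi>0$ when $u\notin[\varepsilon,1-\varepsilon]$, and $\partial_u\Psi=1$ otherwise.

Let $2\gamma>0$ be a common lower bound, and put $\alpha_\pm=A_\pm-\gamma$. Extend $\alpha_\pm$ to all $g\in\mathbb R^2$ by projecting $g$ onto $\mathcal K$. These functions are Lipschitz, take values in some interval $[\gamma,\Gamma]$, and satisfy
$$f(t)=\gamma+\sum_\pm\alpha_\pm(t,\mathbf G(t))\,\mathbb P_x\big(\pm(t-Y)>0\big)\qquad\text{for almost every }t\in[-M,M].\tag{3}$$

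*Step 2: a series with nonnegative terms.* Let $\eta_k=2^{-k}$ and $h_k=\eta_k^{2/a}$, for those $k\ge0$ with $h_k\le h_0$. Let $Q_k$ be the law of $Y$ given $X\in B(x,h_k)$, with expectation $\mathbb E_k$. By (A2),
$$\big|\mathbb E_k(\pm(t-Y))_+-\mathbb E_x(\pm(t-Y))_+\big|\le C\eta_k^2\qquad\text{for all }t.\tag{4}$$

Introduce the ramps $\rho_j(v)=\{v_+-(v-\eta_j)_+\}/\eta_j$, which increase to $\mathbf 1_{v>0}$. Put $R^\pm_{k,j}(t)=\mathbb E_k\rho_j(\pm(t-Y))$. Applying (4) twice gives
$$\big|R^\pm_{k,j}(t)-\mathbb E_x\rho_j(\pm(t-Y))\big|\le2C\eta_k^2/\eta_j.\tag{5}$$

Next let $s_k=\eta_k^{-1/(q-1)}$ and
$$g_k(t)=\big(\mathbb E_k\min\{(t-Y)_+,s_k\},\ \mathbb E_k\min\{(Y-t)_+,s_k\}\big),\qquad\alpha_k^\pm(t)=\alpha_\pm(t,g_k(t)).$$
By (A3), for $|t|\le M$ the truncation changes each coordinate by at most $(M+\sigma)^qs_k^{1-q}=c\eta_k$. Together with (4), this gives
$$|\alpha_k^\pm(t)-\alpha_\pm(t,\mathbf G(t))|\le c\eta_k.\tag{6}$$

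For a constant $K$ to be chosen, define
$$\ell_k=\gamma-K\eta_k+\sum_\pm\alpha_k^\pm R_{k,k}^\pm .$$
By (3), (5) and (6), $\ell_k\to f$ almost everywhere. Moreover,
$$\ell_{k+1}-\ell_k=e_k+\sum_\pm\alpha_k^\pm\,(R^\pm_{k,k+1}-R^\pm_{k,k}),$$
where
$$e_k=\frac{K\eta_k}2+\sum_\pm\big(\alpha^\pm_{k+1}R^\pm_{k+1,k+1}-\alpha_k^\pm R^\pm_{k,k+1}\big).$$
By (5) and (6), the last sum is at most $c_1\eta_k$ in absolute value, with $c_1$ independent of $K$. Take $K=4c_1$, so that $e_k/(K\eta_k)\in[1/4,3/4]$. Then choose $k_0$ with $h_{k_0}\le h_0$ and $K\eta_{k_0}\le\gamma/2$, so that $\gamma/2\le\ell_{k_0}\le\gamma+2\Gamma$.

The function $\rho_{k+1}-\rho_k$ is nonnegative, with integral $\eta_k/4$. Hence
$$R^\pm_{k,k+1}-R^\pm_{k,k}=\frac{\eta_k}4\,\pi_k^\pm ,$$
where $\pi_k^\pm$ is the density of $Y\pm V$, with $Y\sim Q_k$ and $V$ independent with the known density $4(\rho_{k+1}-\rho_k)/\eta_k$. We conclude that, almost everywhere on $[-M,M]$,
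$$f=\ell_{k_0}+\sum_{k\ge k_0}e_k+\sum_{k\ge k_0}\sum_\pm\frac{\eta_k}4\,\alpha_k^\pm\,\pi_k^\pm.\tag{7}$$

*Step 3: sampling.* Each term of (7) has the form $w\,\pi(t)A(t)$, with a known weight $w$, a probability density $\pi$ and an acceptance probability $A$.

| Term | $w$ | $\pi$ | $A$ |
|---|---|---|---|
| $\ell_{k_0}$ | $2M(2\gamma+4\Gamma)$ | uniform on $[-M,M]$ | $\ell_{k_0}/(2\gamma+4\Gamma)$ |
| $e_k$ | $2MK\eta_k$ | uniform on $[-M,M]$ | $e_k/(K\eta_k)$ |
| $\eta_k\alpha_k^\pm\pi_k^\pm/4$ | $\Gamma\eta_k/2$ | $\pi_k^\pm$ | $\alpha_k^\pm/(2\Gamma)$ |

A term of index $k$ has weight at most $c\eta_k$, so the total weight $W$ is finite. We can draw from $Q_k$ by waiting for the next covariate in $B(x,h_k)$, and hence we can draw from each $\pi$.

All the $A(t)$ lie in a fixed interval $[\gamma_0,1-\gamma_0]$ with $\gamma_0>0$. For a term of index $k$ and a fixed $t$, the number $A(t)$ is a known function of $g_k(t)$, $g_{k+1}(t)$ and the relevant $R^\pm(t)$. These are the coordinates of the mean of a vector $Z$ with $\|Z\|\le cs_k$, computed from one draw from $Q_k$ and one from $Q_{k+1}$.

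Clip the arguments $R^\pm$ to $[0,1]$ and the value to $[\gamma_0,1-\gamma_0]$. This leaves $A(t)$ unchanged and makes the function globally $(c/\eta_k)$-Lipschitz. Lemma 7 thus provides an $A(t)$-coin, with $Lb\le c\eta_k^{-r}$, where $r=q/(q-1)$.

One round proceeds as follows. Choose a term with probability $w/W$ and draw $t$ from its density $\pi$. Reject if $|t|>M$, and otherwise accept if an $A(t)$-coin shows heads. By (7), the accepted value has sub-probability density $f/W$. The first accepted value $T$ therefore has density $f$, and the number of rounds has mean $W$.

*Step 4: the sample size.* Given $N'$, a round of index $k$ reads on average at most $3N'/\phi_x(h_{k+1})$ pairs. Let $N_1$ be the number of pairs read in one round. Jensen's inequality and Lemma 7 give
$$\mathbb E\min(N_1/n,1)\le c\sum_{k\ge k_0}\eta_k\min\Big\{1,\ \eta_k^{-r}\big(n\phi_x(h_{k+1})\big)^{-1/2}\Big\}.$$
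Let $\eta=\max\{h^{a/2},(n\phi_x(h))^{-1/(2r)}\}$. If $\eta_{k+1}\ge\eta$, then $h_{k+1}\ge h$, and so $(n\phi_x(h_{k+1}))^{-1/2}\le\eta^r$. Since $r>1$, the sum is at most
$$\sum_{\eta_{k+1}\ge\eta}\eta_k^{1-r}\eta^r+\sum_{\eta_{k+1}<\eta}\eta_k\le c\eta .$$
Finally, the subadditivity of $\min(\cdot,1)$ and Wald's identity give
$$\mathbb P(N>n)\le\mathbb E\min(N/n,1)\le W\,\mathbb E\min(N_1/n,1)\le c\eta .\qquad∎$$

### Proofs of Theorem 2 and Corollary 3

Let $\mathbb P$ and $\mathbb P'$ be two laws of one observation. Coupling the first $n$ observations shows that, for every Borel set $A$,
$$|\mathbb P'(T\in A)-\mathbb P(T\in A)|\le\mathbb P(N>n)+n\,d_{TV}(\mathbb P,\mathbb P').\tag{8}$$

For $h>0$ and an integer $k\ge1$, let $\mathbb P_{h,k}$ have the conditional density
$$1+\kappa(x')\cos(2\pi ky)\quad\text{on }[0,1],\qquad\kappa(x')=\tfrac12\big(1-(d(x,x')/h)^a\big)_+ .$$
Then $d_{TV}(\mathbb P_0,\mathbb P_{h,k})\le\phi_x(h)$ and $|\kappa(x_1)-\kappa(x_2)|\le d(x_1,x_2)^a/(2h^a)$.

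For $t\in[0,1]$, the perturbation adds $\kappa(x')\sin(2\pi kt)/(2\pi k)$ to $F$. It adds $\kappa(x')(1-\cos2\pi kt)/(2\pi k)^2$ to both $G_1$ and $G_2$. Outside $[0,1]$ it changes nothing. Hence $U\ge1/4$, and $\mathbb P_{h,k}\in\mathcal M'$ whenever $k\ge(Ch^a)^{-1/2}$.

*Part 1.* Suppose that $T$ is exact for quantiles on $[p_1,p_2]$, and let $J$ be the middle third of this interval. On $J$, the statistic $T$ has density $1$ under $\mathbb P_0$. For large $k$ it has density $1+\frac12\cos2\pi kt$ there under $\mathbb P_{h,k}$. Apply (8) to $A=\{t\in J:\cos2\pi kt>0\}$ and let $k\to\infty$. This gives
$$|J|/(2\pi)\le\mathbb P_0(N>n)+n\phi_x(h).$$
Letting $h\to0$ and then $n\to\infty$ yields a contradiction.

*Part 2.* Let $F(\cdot\mid x')$ be the mixture of the uniform laws on $[0,1/2]$ and $[0,1]$ in which the second has weight $\min\{1,C\,d(x,x')^a\}$. This defines a law $\mathbb P'\in\mathcal M'$. It is equivalent to $\mathbb P_0$, because $d(X,x)>0$ almost surely.

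Exactness on $(0,1)$ forces $\mathbb P'(T>1/2)=0$. Each event $\{N\le n,\,T>1/2\}$ is then also null under $\mathbb P_0$. This contradicts $\mathbb P_0(T>1/2)=1/2$.

*Part 3.* Let $H_0,U_0$ correspond to the uniform law, and let $H_k$ correspond to the conditional law at $x$ under $\mathbb P_{h,k}$. By (1), uniformly on $[0,1]$,
$$H_k-H_0=O(k^{-2}),\qquad H_k'-H_0'=\frac{1-2H_0}{U_0}\,\frac{\sin2\pi kt}{4\pi k}+O(k^{-2}).$$
Fix a closed interval $J$ of positive length on which $\varepsilon<H_0<1/2$. For large $k$, exactness forces $T$ to have the densities $H_0'$ and $H_k'$ on $J$ under the two laws. With $A=\{t\in J:\sin2\pi kt>0\}$, the left side of (8) is at least $c/k$. It remains to take $k=\lceil(Ch^a)^{-1/2}\rceil$.

*Corollary 3.* Take $h$ to be a constant multiple of $(\log n)^{-1/\beta}$. In Theorem 1, choose the constant so that $\phi_x(h)\ge n^{-1/2}$. In part 3 of Theorem 2, choose it so that $\phi_x(h)\le n^{-2}$. ∎

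### Proof of Theorem 4

Fix $t\in[0,1]$. The interval $I_i$ lies to the left of $t$, meaning $Y_i+V_i\le t$, with probability $G_1(t)$. It lies to the right, meaning $Y_i-V_i>t$, with probability $G_2(t)$.

At $t=\mu$ both probabilities equal $D/2$. The procedure has stopped once intervals have appeared on both sides of $\mu$. Hence $\mathbb EN\le1/D+2/D$.

Let $\tau\le N$ be the first index with $t\notin I_\tau$. We claim that $T\le t$ if and only if $I_\tau$ lies to the left of $t$.

- If $\tau<N$, then $[L,R)\subset I_\tau$. So $T\le R\le t$ when $I_\tau$ is on the left, and $T\ge L>t$ when it is on the right.
- If $\tau=N$, then $L\le t<R$. So $T=L\le t$ when $I_N$ is on the left, and $T=R>t$ when it is on the right.

Therefore $\mathbb P(T\le t)=G_1(t)/(G_1(t)+G_2(t))=H(t)$. (The construction is in the spirit of coupling from the past [17], applied to the projections onto the intervals.)

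For the lower bound, let $(N,T)$ be exact on $(0,1)$. Let $F_\lambda$ be obtained from $F$ by replacing each observation independently, with probability $\lambda$, by a point $y>\mu$. Suppose that $F_\lambda$ is in the model. Restricting to runs in which no observation is replaced gives
$$\mathbb E\big[(1-\lambda)^N\mathbf 1_{T\le\mu}\big]\le\mathbb P_\lambda(T\le\mu)=\frac{(1-\lambda)D/2}{(1-\lambda)D+\lambda(y-\mu)} .$$
Since $\mathbb P(T\le\mu)=1/2$, it follows that
$$\mathbb E\big[\min(\lambda N,1)\,\mathbf 1_{T\le\mu}\big]\ge\frac{\lambda|y-\mu|}{2(D+\lambda|y-\mu|)}.\tag{9}$$
For $y<\mu$, the same bound holds with the event $\{T>\mu\}$. Add the bounds for $y=1$ and $y=0$, divide by $\lambda$ and let $\lambda\to0$. This gives $\mathbb EN\ge1/(2D)$. ∎

### Proof of Theorem 5

*Necessity.* The argument is of Bahadur–Savage type [1]. If $\mathcal C$ is not uniformly integrable, there are $c>0$ and variables $Y_k$ with laws in $\mathcal C$ such that $\mathbb E|Y_k|\mathbf 1_{|Y_k|>k}\ge c$. Multiply $|Y_k|\mathbf 1_{|Y_k|>k}$ by an independent coin, chosen so that the product has mean exactly $c$. Its law $F_k'$ is in $\mathcal C$ and puts mass at most $c/k$ outside $0$.

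Take a non-degenerate $F\in\mathcal C$, which exists by solidity. The laws $(F+F_k')/2$ converge in total variation to $F_\infty=(F+\delta_0)/2$, and all these laws are in the model. If $\mu_\infty$ is the mean of $F_\infty$, each $(F+F'_k)/2$ has mean $\mu_\infty+c/2$. Exactness and (8) then give $H_\infty(\mu_\infty+c/2)=1/2$. This is impossible, since $H>1/2$ to the right of the mean.

*Sufficiency, first step.* Let $\omega(y)=\sqrt{1+y^2}$. We first show how to sample from the law $\widetilde F(dy)\propto\omega(y)F(dy)$. We use Huber's theorem [10, Theorem 1] in the following form: for known $\Lambda>1$ and unknown $\pi\le1/(2\Lambda)$, a $\Lambda\pi$-coin can be generated from at most $19\Lambda$ independent $\pi$-coins on average.

By uniform integrability, there are $b>0$ and $0=M_0<2b<M_1<M_2<\cdots\to\infty$ such that, throughout $\mathcal C$,
$$\mathbb E\,\omega(Y)\mathbf 1_{\omega(Y)>M_k}\le b2^{-k}\qquad\text{for all }k\ge0 .$$
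Put
$$\omega_k=\omega\mathbf 1_{M_k<\omega\le M_{k+1}},\qquad m_k=\mathbb E\omega_k(Y),\qquad\Lambda_k=2^kM_{k+1}/(2b).$$
A *$k$-trial* reads one observation $Y$ and succeeds with probability $\omega_k(Y)/M_{k+1}$.

In one round, choose $k\ge0$ with probability $2^{-k-1}$. Apply Huber's theorem to $k$-trials, with constant $\Lambda_k$, to flip a coin of bias $2^km_k/(2b)\le1/2$. On heads, run $k$-trials until one succeeds and return its observation.

The returned value has sub-probability law $\omega\,dF/(4b)$. Repeating rounds therefore gives a draw from $\widetilde F$ after at most $4b$ rounds on average. Given $k$, a round reads at most $20\Lambda_k$ observations on average.

*Sufficiency, second step.* The function
$$\chi(y,z)=\frac{|y-z|}{\omega(y)\omega(z)}=|\sin(\arctan y-\arctan z)|$$
is at most $1$ and satisfies the triangle inequality. Let $S,S'$ be independent with law $\widetilde F$, and put $\nu=\mathbb E\chi(S,S')>0$. We have
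$$FG_2+(1-F)G_1=\mathbb E\big[(Y'-Y)\mathbf 1_{Y\le t<Y'}\big]$$
for independent $Y,Y'$ with law $F$. Formula (1) thus becomes
$$H'(t)=\frac{\mathbb E\big[\chi(S,S')\mathbf 1_{S\le t<S'}\big]}{(1+t^2)\,\{\mathbb E\chi(S,t)\}^2}.$$
A single pair $(S,S')$ yields a coin whose bias is the numerator.

To obtain a coin of bias $\nu/\{2\,\mathbb E\chi(S,t)\}$, draw pairs and retain each with probability $s=\{\chi(S,t)+\chi(S',t)\}/2$. For the first retained pair, declare heads with probability $\chi(S,S')/(2s)\le1$. This uses $1/\mathbb E\chi(S,t)\le2/\nu$ pairs on average.

Now draw $t$ from the standard Cauchy law. Accept it if one coin of the first kind and two of the second kind all show heads. The accepted value has sub-probability density $\nu^2H'/(4\pi)$. The first accepted value therefore has distribution function $H$, and it requires a number of draws from $\widetilde F$ with finite mean.

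*Part 2.* Here $\mathbb E\,\omega(Y)^q\le2^q$. We may take $b=2^q$ and $M_k=3b\,2^{k/(q-1)}$ for $k\ge1$, so that $\Lambda_k\asymp2^{kq/(q-1)}$. The number $N_1$ of observations read in one round of the first step satisfies
$$\mathbb E\min(N_1,n)\le\sum_{k\ge0}2^{-k-1}\min(20\Lambda_k,n)=O(n^{1/q}).$$
The total number of such rounds has finite mean. Subadditivity and Wald's identity then give the upper bound.

For the lower bound, apply (9) with $\lambda=1/n$ and $y=\{n(1-\mathbb E|Y|^q)\}^{1/q}$. The contaminated law is in the model, and $y>\mu$ for large $n$. Hence
$$\liminf_n n^{-1/q}\,\mathbb E\min(N,n)\ge\frac{(1-\mathbb E|Y|^q)^{1/q}}{2D}>0 .\qquad∎$$

## References

[1] R. R. Bahadur, L. J. Savage, The nonexistence of certain statistical procedures in nonparametric problems, *Ann. Math. Statist.* 27 (1956).

[2] J. Blanchet, F. Zhang, Exact simulation for multivariate Itô diffusions, *Adv. Appl. Probab.* 52 (2020).

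[3] F. A. Bugni, I. A. Canay, D. Kim, Approximating an ideal experiment with induced order statistics, arXiv:2603.07255 (2026).

[4] P. Casgrain, M. Larsson, J. Ziegel, Sequential testing for elicitable functionals via supermartingales, *Bernoulli* 30 (2024).

[5] L. Devroye, *Non-Uniform Random Variate Generation*, Springer, 1986 (general reference for the composition and rejection methods of Section 5).

[6] S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh, Bernoulli factories and black-box reductions in mechanism design, arXiv:1703.04143 (2017).

[7] F. Ferraty, P. Vieu, *Nonparametric Functional Data Analysis*, Springer, 2006.

[8] F. B. Gonçalves, K. Łatuszyński, G. O. Roberts, Barker's algorithm for Bayesian inference with intractable likelihoods, *Braz. J. Probab. Stat.* 31 (2017).

[9] H. Holzmann, B. Klar, Expectile asymptotics, *Electron. J. Stat.* 10 (2016).

[10] M. Huber, Nearly optimal Bernoulli factories for linear functions, *Combin. Probab. Comput.* 25 (2016); arXiv:1308.1562.

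[11] M. C. Jones, Expectiles and M-quantiles are quantiles, *Statist. Probab. Lett.* 20 (1994).

[12] M. S. Keane, G. L. O'Brien, A Bernoulli factory, *ACM Trans. Model. Comput. Simul.* 4 (1994).

[13] M. Mohammedi, S. Bouzebda, A. Laksaci, On the nonparametric estimation of the functional expectile regression, *C. R. Math.* 358 (2020).

[14] M. Mohammedi, S. Bouzebda, A. Laksaci, The consistency and asymptotic normality of the kernel type expectile regression estimator for functional data, *J. Multivariate Anal.* 181 (2021).

[15] W. K. Newey, J. L. Powell, Asymmetric least squares estimation and testing, *Econometrica* 55 (1987).

[16] Ş. Nacu, Y. Peres, Fast simulation of new coins from old, *Ann. Appl. Probab.* 15 (2005).

[17] J. G. Propp, D. B. Wilson, Exact sampling with coupled Markov chains and applications to statistical mechanics, *Random Structures Algorithms* 9 (1996).

[18] C.-H. Rhee, P. W. Glynn, Unbiased estimation with square root convergence for SDE models, *Oper. Res.* 63 (2015).
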